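# Model Complexity and Oversearch: Short Proofs by Counting Rectangles and Summing Maxima

Claude

*Autonomous unpublished manuscript*

**Abstract**

Short proofs are presented for the two principal theorems of Helman's analysis of model selection. The first states that the BD metric with vanishing equivalent sample size lacks complexity coherence. It is proved by counting rectangles in a grid, and is extended to every common nonzero score at which the inequality can hold. The second states that, under likelihood evaluation, the probability of selecting the true model strictly increases with the number of models evaluated. It is proved by writing that probability as a sum of maxima and exhibiting one term that grows. This proof needs no score distributions and no analysis of ties, and it applies to models that are asymmetric or of unequal strength.

## 1. Introduction

A model selection procedure can be misled in two ways. Its evaluation measure may treat simple and complex models unequally, or its search may meet so many false models that one of them outscores the truth. Helman [4] separates these concerns into a model-complexity dimension and a model-space dimension, and his analysis of each culminates in a theorem.

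a) When two noiseless, symmetric models attain the same good Bayesian-Dirichlet (BD) score on a large sample, the more complex model has the higher posterior. This is Theorem 4.3 of [4], designated there as the main result on BD scores.

b) When models are evaluated by likelihood, each additional evaluation strictly raises the probability of selecting the true model, so there is no oversearch. This is Theorem 5.3 of [4].

Since either can be regarded as the main theorem, we prove both, each in a form that contains the original statement. The proofs start from the definitions and assume no result of [4].

Section 2 reviews earlier work and compares the arguments. Section 3 fixes the probability model. Section 4 proves (a), Section 5 proves (b), and Section 6 notes what remains open.

## 2. Background

### 2.1 Related Work

The closest work is Helman [4], which contains the only earlier proofs of (a) and (b) known to us. The framework is his, as is the insight that data containing a single class are responsible for (a). Our equation (1) and Lemma 4.1 correspond to his Corollary 3.1 and Lemma 4.1, and each is rederived in a few lines.

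Heckerman, Geiger, and Chickering [3] develop the BD metric. Steck and Jaakkola [12] analyze its behavior as the equivalent sample size vanishes, and the expansion in our Lemma 4.1 is of the kind they use. Scutari [9] reviews and extends the later work on anomalies of this score.

Quinlan and Cameron-Jones [8] report oversearch experimentally, and Jensen and Cohen [6] attribute it to multiple comparisons. Dalal *et al.* [1] study a similar effect in beam search with noisy scores.

The setting of (b) is equivalent to maximum likelihood decoding of a random code on a binary symmetric channel. The exact error formula of Polyanskiy, Poor, and Verdú [7, Theorem 15] sums over the number of competitors tied with the truth, as Helman does; see also Haim, Kochman, and Erez [2]. We use instead the classical expression for the success probability of a Bayes rule as a sum of maxima. That sum appears as Shtarkov's normalizer [10], as Smith's posterior vulnerability [11], and in the maximal leakage of Issa, Wagner, and Kamath [5]. We claim no novelty for the identity. Our contribution is to apply it to the evaluated part of model space, where one data set then settles the theorem.

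### 2.2 Two Simplifications

For (a), the proof in [4] computes each evaluation ratio separately. It conditions on the score of the competing model, factors out and cancels an occupancy probability, and then argues from class frequencies that data with mixed classes are negligible. We estimate the probability of one event, by counting the largest patterns of occupied cells that produce it. The count also avoids an error in the intermediate formula of [4] (see Example 4.1).

For (b), the proof in [4] derives the score distributions of true and random models (Theorems 3.2 and 3.3) and proves the scores independent (Theorem 3.4). It then sums over ties to obtain a closed form (Theorem 5.2), and finishes with a summation by parts. These steps arise from fixing the true model and asking how often it wins. We fix the data and ask how often the winner is true, and none of them is needed.

## 3. Models and Coherence

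### 3.1 Distribution Assumptions

There are finitely many features, which are independent and uniform on $\{1,2\}$. A *model* $M$ of complexity $k$ designates $k$ features as parents of the class label $C\in\{1,2\}$. The $2^k$ joint values of the parents are its *cells*, and $M$ assigns a probability $Pr\{C=1\mid ps\}$ to each cell $ps$. Distinct models have disjoint parent sets.

The data $d$ is a sequence of $N\ge1$ independent cases, each recording the features and the class. We write $P_M$ for the distribution of $d$ when $M$ is true. The true model $M^*$ is drawn uniformly from a space of $Q$ models.

**Definition 3.1:** A model is *symmetric* with strength $pr\ge\frac12$ if $Pr\{C=1\mid ps\}$ equals $pr$ on half of its cells and $1-pr$ on the other half.

### 3.2 Evaluation Ratios

Fix an evaluation measure, models $M$ and $M'$, and scores $v$ and $v'$. Let $A$ be the event that $M$ scores $v$, let $A'$ be the event that $M'$ scores $v'$, and put $E=A\cap A'$. Suppose that $E$ has positive probability under both models.

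**Definition 3.2:** The *evaluation ratios* of $M$ and $M'$ are
$$R=\frac{P_M(A)}{P_{M'}(A\mid A')},\qquad R'=\frac{P_{M'}(A')}{P_M(A'\mid A)}.$$

Expanding the conditional probabilities gives
$$\frac{R}{R'}=\frac{P_M(E)}{P_{M'}(E)},\tag{1}$$
which is the posterior odds of $M$ against $M'$ given $E$. *Complexity coherence* requires, in particular, that $R=R'$ whenever $v=v'$ and the models are symmetric with the same strength.

## 4. The BD Metric

### 4.1 Scores with Vanishing $\alpha$

Let $M$ have complexity $k$, let $\alpha>0$ be the equivalent sample size, and put $\beta=\alpha/2^{k+1}$. With $n_1$ and $n_2$ denoting the class counts in a cell, the uniform BD score at the class node is
$$\prod_{\text{cells}}\frac{\Gamma(2\beta)}{\Gamma(2\beta+n_1+n_2)}\cdot\frac{\Gamma(\beta+n_1)}{\Gamma(\beta)}\cdot\frac{\Gamma(\beta+n_2)}{\Gamma(\beta)}.$$
We write $BD(M,d)$ for its limit as $\alpha\to0$ with $d$ fixed. Thus our event $BD=v$ is the one written $BD\approx v$ in [4]. A cell is *pure* if it does not contain cases of both classes.

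**Lemma 4.1:** $BD(M,d)=2^{-y}$ if and only if exactly $y$ cells of $M$ are occupied and all are pure.

**Proof:** For $n\ge1$ we have $\Gamma(\beta+n)/\Gamma(\beta)=\beta(\beta+1)\cdots(\beta+n-1)\sim(n-1)!\,\beta$. A cell's factor therefore tends to $1$ if it is empty, to $\frac12$ if it is occupied and pure, and to $0$ otherwise. □

### 4.2 The Failure of Complexity Coherence

Theorem 4.3 of [4] is the inequality $R<R'$ below, in the range $1<y\le q/2$.

**Theorem 4.1:** Let $M$ and $M'$ be symmetric with $pr=1$, having $q=2^k$ and $q'=2^{k'}$ cells, where $1\le k<k'$. Evaluate them by $BD$ at the common score $v=v'=2^{-y}$, for an integer $1<y\le q$. Then
$$\lim_{N\to\infty}\frac{R}{R'}=\frac{h(q)}{h(q')}<1,\qquad\text{where } h(q)=\binom{q/2}{y}\Big/\binom{q}{y}.$$
In particular, $R<R'$ for all sufficiently large $N$.

**Proof:** Form a $q\times q'$ grid whose rows are the cells of $M$ and whose columns are the cells of $M'$. Since $pr=1$, model $M$ assigns a class to each row, and $M'$ assigns one to each column. Under either model, the cases fall independently and uniformly on the squares. The ratios are defined for $N\ge y$: since $y\le q\le q'/2$, we can match $y$ rows with distinct columns of the same classes, and data occupying just the matched squares produce $E$ under both models.

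The probability that the occupied squares form a given nonempty set $T$ is
$$(1+o(1))\left(\frac{|T|}{qq'}\right)^N.\tag{2}$$
Indeed, the power is the probability that every case falls in $T$, and given this, some square of $T$ is missed with probability at most $|T|(1-1/|T|)^N$.

Suppose $M$ is true. Each case takes the class of its row, so by Lemma 4.1 the occupied set $T$ determines whether $E$ occurs. A set producing $E$ meets exactly $y$ rows and $y$ columns. It is therefore a full $y\times y$ rectangle or has fewer than $y^2$ squares. A full rectangle produces $E$ exactly when its columns are pure, that is, when all its rows have the same class. There are $2\binom{q/2}{y}\binom{q'}{y}$ such rectangles. Summing (2) over the finitely many sets that produce $E$, we obtain
$$P_M(E)=\left[2\binom{q/2}{y}\binom{q'}{y}+o(1)\right]\left(\frac{y^2}{qq'}\right)^N.$$
Exchanging $q$ and $q'$ gives $P_{M'}(E)$, and (1) yields the stated limit.

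If $y>q/2$, then $h(q)=0<h(q')$. Otherwise
$$h(q)=\prod_{j=0}^{y-1}\left(\frac12-\frac{j}{2(q-j)}\right)$$
has positive factors, and each factor with $j\ge1$ strictly increases with $q$. Hence $h(q)<h(q')$. □

The range of $y$ cannot be enlarged. Model $M$ cannot score $2^{-y}$ with $y>q$, and at $y=1$ both models give $E$ probability $(qq')^{1-N}$, so that $R=R'$.

**Example 4.1:** The intermediate formula in Theorem 4.2 of [4] needs a correction. Take symmetric models with $pr=1$, $q=2$, and $q'=8$, and scores $v=2^{-2}$ and $v'=2^{-3}$. Then $P_M(A)=1-2^{1-N}$.

Under $M'$, given $A'$, the three occupied columns share a class with probability $2\binom43/\binom83=\frac17$. If they do, $A$ has probability $1-2^{1-N}$. If they do not, the single parent of $M$ must reproduce the labels or their complement, which has probability $2^{1-N}$. Consequently
$$R=\frac{7(2^N-2)}{2^N+10}\longrightarrow7.$$
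At $N=10$ this is about $6.92$, close to the simulated value $6.93$ reported in [4]. The formula given there predicts the limit $64/6\approx10.67$. The discrepancy arises because the occupied cells are distinct: for $y'$ such cells, its denominator $(q')^{y'-1}$ should be $(q'-1)\cdots(q'-y'+1)$. Theorem 4.1 shows that the non-coherence conclusion is unaffected. □

## 5. The Model Space

### 5.1 Assumptions

We now evaluate models by their likelihood $P_M(d)$. (The score used in [4] differs by a factor common to all models.) An oracle lists the $Q$ models in a uniformly random order, independently of $M^*$ and $d$. We evaluate the first $W$ and select one of highest likelihood, breaking ties at random. Let $PSelect(W)$ be the probability that the selected model is $M^*$.

### 5.2 Does Evaluating Another Model Help?

Theorem 5.3 of [4] concerns symmetric models with a common strength $pr\ne\frac12$. Such models satisfy the hypothesis below.

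**Theorem 5.1:** Suppose every model has a cell with $Pr\{C=1\mid ps\}>\frac12$ and a cell with $Pr\{C=1\mid ps\}\le\frac12$. Then $PSelect(W)<PSelect(W+1)$ for $1\le W<Q$.

**Proof:** It suffices to prove the inequality for each fixed order $M_1,\dots,M_Q$, and then average. The probability that $M_i$ is true and the data is $d$ equals $P_{M_i}(d)/Q$. On seeing $d$, we select an index $i\le W$ that maximizes this very quantity. Hence, however ties are broken, we succeed with probability
$$\frac1Q\sum_d\ \max_{i\le W}P_{M_i}(d).\tag{3}$$

No term decreases when $W$ is replaced by $W+1$. To find one that increases, let every case of $d$ have class $1$, and lie in a cell of $M_{W+1}$ with $Pr\{C=1\mid ps\}>\frac12$ and in cells of $M_1,\dots,M_W$ with $Pr\{C=1\mid ps\}\le\frac12$. Such data exist because the parent sets are disjoint. All models give the feature values the same positive probability, so $P_{M_{W+1}}(d)>\max_{i\le W}P_{M_i}(d)$. □

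### 5.3 What If the Search Is Directed?

Helman asks how overlapping features and directed search affect these conclusions. The structure of the models entered our proof only to make the inequality strict, so the weak inequality holds much more widely.

**Corollary 5.1:** Let the models be any finite collection of distributions on a finite data space, with any prior $\pi$. Let a search list them in an order determined by $d$ and by random choices independent of $(M^*,d)$. If we select a maximizer of $\pi(M)P_M(d)$ among the first $W$ models, the probability of selecting $M^*$ is nondecreasing in $W$.

**Proof:** Fix the random choices, and let $S_W(d)$ be the set of the first $W$ models listed. As in (3), the success probability is $\sum_d\max_{M\in S_W(d)}\pi(M)P_M(d)$. Now use $S_W(d)\subseteq S_{W+1}(d)$, and average over the choices. □

Strictness can fail here, since a directed search may always list a best model first.

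## 6. Conclusions and Future Work

Both theorems follow from elementary properties of the data space. The complexity bias of BD reduces to the fact that $y$ distinct cells more often share a class when drawn from a larger balanced set. The absence of oversearch reduces to the fact that a maximum cannot fall when a candidate is added.

Two questions are not settled here. Theorem 4.1, like its original, assumes noiseless models and large samples, whereas the simulations in [4] suggest that the bias persists with noise and for small $N$. Also, Helman conjectures that monotonicity holds for coherent evaluation in many other settings. Corollary 5.1 confirms the weak form for evaluation by exact posterior, but does not address measures known only to be coherent on pairs of models.
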